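# Equivalence Constraints Suffice for Large-Margin Transfer under a Common Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study meta-learning when each training task reveals only two inputs and whether their labels agree. The tasks are assumed to share one input distribution, which is otherwise arbitrary. We show that the law of these pairs determines a learner whose logistic risk is within $\epsilon$ of that of linear heads of norm $B$ on every normalized representation. The learner is inefficient, but needs only $\tilde O(qB^4/\epsilon^5)$ examples of a new task with $q$ labels. Finite-sample versions hold for finite families of representations when the input distribution is known, and for linear representations of bounded Hilbert-Schmidt norm. In the linear case a variant of hyperbolic PCA runs in polynomial time and needs $O(B^2/\epsilon^2)$ examples, provided that $\tilde O(B^2/\epsilon^3)$ other tasks each supply as many. A network of polynomial size on the principal components of the pair law matches the same benchmark. Linear functions of these components can fail at every polynomial eigenvalue threshold.

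## 1 Introduction

A person who has compared many objects, learning each time only whether two of them were of the same kind, is often well prepared for a new classification problem. Maurer [13] proposed an algorithm of this sort. It samples such *equivalence constraints* from an environment of tasks and selects a subspace by solving an eigenvalue problem, called hyperbolic PCA. His analysis bounds the error of thresholding the distance to one example. It leaves open how much is lost by looking only at pairs, in comparison with the best representation for the environment.

We show that the loss is at most polynomial, if the tasks share their input distribution and the competing representations are used with linear heads. Suppose that some representation, of any dimension and complexity, separates the tasks with margin $\gamma$. For fixed accuracy and number of labels, a learner built from the law of the pairs alone then needs $\tilde O(\gamma^{-4})$ examples of a new task. The usual bound for a learner who is handed the representation is $O(\gamma^{-2})$.

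Earlier general guarantees need a number of examples per training task which grows with the complexity of the heads. In Baxter's model [3], the bounds of Maurer, Pontil and Romera-Paredes [15] need of order $\gamma^{-2}$. Aliakbarpour et al. [1] learn $k$-dimensional linear representations for halfspaces from $k+2$ examples per task and a number of tasks exponential in $k$. Both works allow the input distribution to vary, as does [13]. For a common input distribution, Yang, Hanneke and Carbonell [20] identify the task distribution from as many examples per task as the VC dimension. Kong et al. [12] combine pairs with a few larger tasks, as our efficient algorithm does, for finite mixtures of linear regressions with isotropic sub-Gaussian inputs. Guarantees for spectral features such as [9] concern tasks which can be read off linearly from those features. We will see that a margin does not imply this.

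The closest technical predecessors show that a threshold function of small weight is approximately determined by its large Fourier coefficients ([5], [11], [8]), in the tradition of Chow [7]. There the relevant dictionary is known. Here it is unknown, and we replace it by a small group of further tasks, whose principal coefficients the learner guesses.

The next two sections define the risk and the operator associated with equivalence constraints. Section 4 states the main bound and section 5 proves a more general version. Section 6 treats finite samples and computation. Section 7 compares linear and nonlinear functions of the principal components.

## 2 Risk functionals for linear heads

Let $D$ be a probability measure on a standard Borel space $\mathcal X$, and write $L_2=L_2(D)$. A task $\mu$ draws $x\sim D$ and then a label $y\in\{1,\dots,q\}$ with probability $p_{\mu y}(x)$. An environment $\mathcal E$ is a distribution on tasks, with $p_{\mu y}(x)$ jointly measurable. The names of the labels need not have any meaning across tasks. **Throughout the paper all tasks have the same input distribution $D$.**

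All Hilbert spaces are real and separable. The space $H^q$ has the norm $\|v\|^2=\sum_y\|v_y\|^2$, and operators act on it componentwise. Thus $p_\mu\in L_2^q$ and $\|p_\mu\|\le1$. We write $\|\cdot\|_\infty$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms.

Let $A(z)=\ln\sum_ye^{z_y}$ and let $\sigma=\nabla A$ be the softmax map. Then $\|\sigma(z)\|\le1$ and $0\preceq\nabla^2A\preceq I$. The logistic risk of a score $v\in L_2^q$ is

$$R_\mu(v)=\mathbb E_{(x,y)\sim\mu}\left[-\ln\sigma_y(v(x))\right]=F(v)-\langle v,p_\mu\rangle,\qquad F(v)=\mathbb E_{x\sim D}A(v(x)).\tag{1}$$

The task enters only through the linear term. This familiar fact (see e.g. [17]) will be essential. Predicting the label of largest score has error at most $R_\mu(v)/\ln2$.

A *representation* is a measurable map $\Phi$ from $\mathcal X$ to some Hilbert space, normalized by $\mathbb E\|\Phi(x)\|^2\le1$. It defines an operator $S_\Phi w=\langle w,\Phi(\cdot)\rangle$ into $L_2$, with $\|S_\Phi\|_{HS}\le1$. Our benchmarks are

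$$R(\Phi,B)=\inf_{\|w_\mu\|\le B}\mathbb E_{\mu\sim\mathcal E}R_\mu(S_\Phi w_\mu),\qquad R^*(B)=\inf_\Phi R(\Phi,B).$$

The first infimum is over measurable choices of a head $w_\mu=(w_{\mu1},\dots,w_{\mu q})$ for each task. If $\Phi$ is known, stochastic gradient descent reaches expected risk $R(\Phi,B)+\epsilon$ with $O(B^2/\epsilon^2)$ examples.

We say that $\mathcal E$ *has margin* $\gamma\in(0,1]$ if there are a representation and heads of norm at most one such that, almost surely, $\langle w_{\mu y}-w_{\mu y'},\Phi(x)\rangle\ge\gamma$ for all $y'\ne y$. Scaling the heads then gives

$$R^*\left(\gamma^{-1}\ln(q/\epsilon)\right)\le\epsilon.\tag{2}$$

We always assume $q\ge2$, $B\ge1$, $0<\epsilon\le1/2$ and $0<\delta<1$. The notation $\tilde O$ hides polylogarithmic factors in $q$, $B$, $1/\gamma$ and $1/\epsilon$ only.

## 3 Equivalence constraints and the pair operator

To generate an equivalence constraint $(x,x',r)$, draw a task and two independent examples $(x,y)$, $(x',y')$ of it. Set $r=1$ if $y=y'$ and $r=-1$ otherwise. As in [13], we call the resulting law $\rho$. Under $\rho$ the inputs $x$ and $x'$ are independent with law $D$.

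For a vector $u$ let $Q_ug=\langle g,u\rangle u$, and for a $q$-tuple let $Q_u=\sum_yQ_{u_y}$. The *pair operator* on $L_2$ is

$$K=\mathbb E_{\mu\sim\mathcal E}\,Q_{p_\mu}.$$

Its integral kernel is $\mathbb E_\mu\sum_yp_{\mu y}(x)p_{\mu y}(x')=\Pr\{r=1\mid x,x'\}$, so $\rho$ determines $K$. For deterministic labels, one minus this kernel is Baxter's canonical distortion measure [4].

The *principal components at level* $\lambda>0$ are the members of an orthonormal eigenbasis of $K$ with eigenvalue at least $\lambda$. Since $K\succeq0$ and $\operatorname{tr}K\le1$, there are at most $1/\lambda$ of them.

The law $\rho$ can say very little about the environment. Let $D$ be uniform on $\{-1,1\}^k$, fix a sign function $s$ on this cube, and take the binary tasks $y=s(x)\prod_{i\in\mathcal I}x_i$ for a uniformly random set $\mathcal I$. There are only $2^k$ tasks, so $O(k)$ examples give constant accuracy if $s$ is known. But $\rho$ does not depend on $s$. On average over $s$, a learner who knows only $\rho$ therefore has error at least $\frac12(1-n2^{-k})$ after $n$ examples. So the mere fact that an environment is easy to learn cannot give a polynomial bound.

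## 4 Transfer bounds from equivalence constraints

For linear heads this exponential loss does not occur.

**Theorem 1.** *From $\rho$, $q$, $B$ and $\epsilon$ alone one can define a learner with the following property. Let $\mathcal E$ be any environment with a common input distribution, $q$ labels and pair law $\rho$. Given*

$$n=O\left(\frac{qB^4}{\epsilon^5}\ln^2\frac B\epsilon\right)$$

*examples of a task $\mu\sim\mathcal E$, the learner returns a score $\hat v$ with $\mathbb E\,R_\mu(\hat v)\le R^*(B)+\epsilon$.*

The expectation is over the task and its examples. Labels may be noisy, and the bound involves no dimension. With (2) we obtain the following.

**Corollary 1.** *If in addition $\mathcal E$ has margin $\gamma$, a learner defined from $\rho$, $q$, $\gamma$ and $\epsilon$ has expected classification error at most $3\epsilon$ after $\tilde O(q\gamma^{-4}\epsilon^{-5})$ examples.*

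The learner aggregates a finite list of scores, whose length is exponential in a polynomial of $q$ and $B/\epsilon$. We do not know whether it can be made efficient, or whether $B^4$ can be replaced by $B^2$. For linear representations, section 6 achieves both with the help of a few other tasks.

## 5 Reconstruction of tasks from principal coefficients

We prove a more general statement which will also cover kernels. Fix a Hilbert space $H$ and an operator $J:H\to L_2$ with $\|J\|_\infty\le1$. For $v\in H^q$ we abbreviate $R_\mu(Jv)$ and $F(Jv)$ to $R_\mu(v)$ and $F(v)$. Put

$$u_\mu=J^*p_\mu,\qquad T=\mathbb E\,Q_{u_\mu}=J^*KJ.$$

Then $\|u_\mu\|\le1$, $\operatorname{tr}T\le1$ and $R_\mu(v)=F(v)-\langle v,u_\mu\rangle$.

The idea is to treat $N$ tasks at once. For one task, the part of $u_\mu$ outside the principal subspace of $T$ may be large. For $N$ independent tasks these parts form an operator of small norm, which scores built on a shared representation can hardly detect.

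Identify $\mathbf v=(v_1,\dots,v_N)\in(H^q)^N$ with the operator $\mathbb R^{Nq}\to H$ whose columns are $v_{jy}/\sqrt N$. Then

$$\langle\mathbf u,\mathbf v\rangle_{HS}=\frac1N\sum_j\langle u_j,v_j\rangle\le\|\mathbf u\|_\infty\|\mathbf v\|_1,\qquad\|\mathbf u\|_\infty^2=\Big\|\frac1N\sum_jQ_{u_j}\Big\|_\infty.\tag{3}$$

Let $\mathcal B=\{\mathbf v:\|\mathbf v\|_1\le B\}$ be the trace-norm ball, as used in multi-task learning [2]. If $\|S\|_{HS}\le1$ and $\|w_j\|\le B$ for all $j$, then

$$(Sw_1,\dots,Sw_N)\in\mathcal B,\tag{4}$$

because $\|S\mathbf w\|_1\le\|S\|_{HS}\|\mathbf w\|_{HS}$.

Call $\hat F:H^q\to\mathbb R$ *$\zeta$-accurate* if $|\frac1N\sum_j(\hat F-F)(v_j)|\le\zeta$ for all $\mathbf v\in\mathcal B$. Given a nonempty set $\mathcal V\subseteq\mathcal B$ and a guess $\mathbf z\in(H^q)^N$, let $\hat{\mathbf v}(\mathbf z)$ be a point of $\mathcal V$ which minimizes, to within $\zeta$, the function

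$$\frac1N\sum_j\hat F(v_j)-\langle\mathbf z,\mathbf v\rangle_{HS}.\tag{5}$$

**Lemma 1.** *Let $\hat F$ be $\zeta$-accurate, let $\mu_1,\dots,\mu_N$ be tasks and put $\mathbf u=(u_{\mu_j})_j$. For every $\mathbf v^*\in\mathcal V$,*

$$\frac1N\sum_jR_{\mu_j}(\hat v_j(\mathbf z))\le\frac1N\sum_jR_{\mu_j}(v_j^*)+2\sup_{\mathbf v\in\mathcal V}\left|\langle\mathbf z-\mathbf u,\mathbf v\rangle_{HS}\right|+3\zeta.$$

*Proof.* On $\mathcal V$, the function (5) differs from the average risk by at most $\zeta$ plus the supremum. Apply this at $\hat{\mathbf v}(\mathbf z)$ and at $\mathbf v^*$, and add the optimization error. □

We use the following inequality of Tropp ([19], Lemmas 3.4 and 5.8). If $Y$ is a sum of independent random matrices $X_j$ with $0\preceq X_j\preceq I$, then $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)\mathbb EY}$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N\in H^q$ be independent and identically distributed, with $\|\xi_j\|\le b$. Then*

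$$\mathbb E\|\boldsymbol\xi\|_\infty^2\le2\|\mathbb EQ_{\xi_1}\|_\infty+\frac{b^2\ln(1+2N)}N.$$

*Proof.* First let $H$ be finite dimensional. Put $Y=b^{-2}\sum_jQ_{\xi_j}$, so that $\operatorname{tr}Y\le N$. Jensen's inequality, Tropp's inequality and $e^t-1\le te^t$ give

$$e^{\mathbb E\|Y\|_\infty}-1\le\mathbb E\operatorname{tr}(e^Y-I)\le\operatorname{tr}(e^{2\mathbb EY}-I)\le2Ne^{2\|\mathbb EY\|_\infty}.$$

Hence $\mathbb E\|Y\|_\infty\le2\|\mathbb EY\|_\infty+\ln(1+2N)$, which is the claim. For general $H$, project onto an increasing sequence of finite dimensional subspaces with dense union and use monotone convergence. □

**Theorem 2.** *Let $0<\eta\le1$ and let $N\ge1$ satisfy $\ln(1+2N)\le\eta^2N$. Let $P$ be a $d$-dimensional orthogonal projection with $\|(I-P)T(I-P)\|_\infty\le\eta^2$, and let $\hat F$ be $(B\eta/3)$-accurate. From $P$, $\hat F$ and the numerical parameters one can define a list $\mathcal G\subset H^q$ of at most $N(3/\eta)^{dqN}$ elements such that*

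$$\mathbb E_\mu\min_{v\in\mathcal G}R_\mu(v)\le\mathbb E_\mu R_\mu(Sw_\mu)+7B\eta$$

*for every operator $S$ into $H$ with $\|S\|_{HS}\le1$ and all heads with $\|w_\mu\|\le B$.*

*Proof.* Let $\mathcal Z$ be an $\eta$-net of the unit ball of $(PH)^q$ with $|\mathcal Z|\le(3/\eta)^{dq}$. Take $\mathcal V=\mathcal B$ and

$$\mathcal G=\{\hat v_j(\mathbf z):\mathbf z\in\mathcal Z^N,\ 1\le j\le N\}.$$

For the analysis only, draw $N$ independent tasks, and choose $z_j\in\mathcal Z$ within distance $\eta$ of $Pu_{\mu_j}$. By (3),

$$\sup_{\mathbf v\in\mathcal V}\left|\langle\mathbf z-\mathbf u,\mathbf v\rangle_{HS}\right|\le B\eta+\Gamma,\qquad\Gamma=\sup_{\mathbf v\in\mathcal V}\left|\langle(I-P)\mathbf u,\mathbf v\rangle_{HS}\right|.$$

By (3) and Lemma 2 with $b=1$,

$$\mathbb E\,\Gamma\le B\sqrt{3\eta^2}\le2B\eta.\tag{6}$$

By (4) we may take $v_j^*=Sw_{\mu_j}$ in Lemma 1. This gives

$$\frac1N\sum_j\min_{v\in\mathcal G}R_{\mu_j}(v)\le\frac1N\sum_jR_{\mu_j}(Sw_{\mu_j})+3B\eta+2\Gamma.$$

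The list does not depend on the tasks drawn, so taking expectations proves the theorem. □

It remains to use the list. We apply the progressive mixture rule (see [6]).

**Lemma 3.** *Let $\mathcal G$ be a finite list of scores. From $n$ examples of any task $\mu$ one can form a score $\hat v$ with*

$$\mathbb E\,R_\mu(\hat v)\le\min_{v\in\mathcal G}R_\mu(v)+\frac{\ln|\mathcal G|}{n+1}.$$

*Proof.* Put the uniform prior on the models $\sigma\circ v$, $v\in\mathcal G$. Let $\bar p_i$ be the posterior predictive distribution after $i$ examples. On $n+1$ examples, the product of the successive predictive probabilities equals the average likelihood of the models. It is therefore at least $1/|\mathcal G|$ times the likelihood of any one model. Take negative logarithms and expectations. By convexity, the claim holds for $\hat v=\ln\big(\frac1{n+1}\sum_{i=0}^n\bar p_i\big)$. □

*Proof of Theorem 1.* Take $H=L_2$, $J=I$, $\hat F=F$ and $\eta=\epsilon/(8B)$. Let $P$ project onto the span of the principal components at level $\eta^2$. Both $P$ and $F$ are determined by $\rho$ and the parameters. We have $d\le\eta^{-2}$ and can take $N=O(\eta^{-2}\ln(1/\eta))$. Theorem 2, applied to all $S=S_\Phi$, gives one list with

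$$\mathbb E_\mu\min_{v\in\mathcal G}R_\mu(v)\le R^*(B)+\frac{7\epsilon}8,\qquad\ln|\mathcal G|=O\left(q\eta^{-4}\ln^2(1/\eta)\right).$$

Now apply Lemma 3 with $n\ge8\ln|\mathcal G|/\epsilon$. □

## 6 Finite samples and hyperbolic PCA

We now replace $\rho$ by a sample of independent equivalence constraints, and restrict the competing representations. The complexity of the restricted class affects only the number of constraints. It does not enter the number of examples of the new task.

We begin with an arbitrary finite family, for example normalized networks of a fixed architecture with weights of bounded precision.

**Theorem 3.** *Suppose that the common input distribution $D$ is known, and let $\mathcal F$ be a finite family of representations. From $\tilde O\big((B/\epsilon)^6\ln(2|\mathcal F|/\delta)\big)$ equivalence constraints one can build a learner which uses $\tilde O(qB^8/\epsilon^9)$ examples of a new task. With probability at least $1-\delta$ in the constraints, its expected risk is at most $\min_{\Phi\in\mathcal F}R(\Phi,B)+\epsilon$.*

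*Proof.* Take $H=L_2$, $J=I$, $\hat F=F$ and $\eta=\epsilon/(8B)$. We build $P$ in rounds, starting from $P=0$. For $\Phi\in\mathcal F$ put

$$\Sigma_\Phi=(I-P)S_\Phi S_\Phi^*(I-P).$$

This is a known positive operator of trace at most one, so its kernel has $L_2(D\times D)$-norm at most one. The random variable $1\{r=1\}\Sigma_\Phi(x,x')$ therefore has mean $\operatorname{tr}(K\Sigma_\Phi)$ and variance at most one.

In each round we estimate all these means to within $\eta^2/4$ by medians of means. With $O(\eta^{-4}\ln(|\mathcal F|/(\eta\delta)))$ fresh constraints, a round fails with probability at most $\delta\eta^2/5$. If all estimates are at most $3\eta^2/4$ we stop. In that case

$$\operatorname{tr}(K\Sigma_\Phi)\le\eta^2\quad\text{for all }\Phi\in\mathcal F.\tag{7}$$

Otherwise we have found $\Phi$ with $\operatorname{tr}(K\Sigma_\Phi)>\eta^2/2$. Let $P'$ be the spectral projection of $\Sigma_\Phi$ for the eigenvalues at least $\eta^2/4$. It is orthogonal to $P$ and has rank at most $4/\eta^2$. From $\Sigma_\Phi\preceq P'+(\eta^2/4)I$ we get $\operatorname{tr}(KP')\ge\eta^2/4$. Replace $P$ by $P+P'$.

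Since $\operatorname{tr}K\le1$, there are at most $4/\eta^2$ such updates. So with probability at least $1-\delta$ we reach (7) within $5/\eta^2$ rounds, and then $d\le16/\eta^4$.

Now repeat the proof of Theorem 2 with $N=\lceil\eta^{-4}\rceil$ and

$$\mathcal V=\{(S_\Phi w_j)_j:\Phi\in\mathcal F,\ \|w_j\|\le B\}.$$

Only (6) needs a new argument. Put $\hat Q=\frac1N\sum_jQ_{(I-P)p_{\mu_j}}$. By the Cauchy-Schwarz inequality and (7),

$$\Gamma^2\le B^2\max_{\Phi\in\mathcal F}\operatorname{tr}(S_\Phi^*\hat QS_\Phi)\le B^2\left(\eta^2+\|\hat Q-\mathbb E\hat Q\|_{HS}\right).$$

The last norm has expectation at most $N^{-1/2}\le\eta^2$, so again $\mathbb E\,\Gamma\le2B\eta$. The resulting list has $\ln|\mathcal G|=\tilde O(q\eta^{-8})$, and Lemma 3 completes the proof. □

We turn to subspace selection as in [13]. Let $\mathcal X$ lie in the unit ball of a Hilbert space $H$, for instance through a kernel map. For $\Lambda\ge1$ let $\mathcal L_\Lambda$ be the set of representations $\Phi(x)=Ux$ with $\|U\|_{HS}^2\le\Lambda$. It contains $\Pi/c$ for every $k$-dimensional projection $\Pi$ with $\mathbb E\|\Pi x\|^2\le c^2$ and $k/c^2\le\Lambda$. Thus $\Lambda$ is large when the useful subspace carries little of the variance. Without transfer, the standard bound for a new task is $O(\Lambda B^2/\epsilon^2)$ examples.

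**Theorem 4.** *Let the common input distribution on the unit ball of $H$ be unknown. Take $\tilde O(q\Lambda^2B^4\epsilon^{-5}\delta^{-2})$ equivalence constraints. With probability at least $1-\delta$ in the constraints, expected risk at most $\inf_{\Phi\in\mathcal L_\Lambda}R(\Phi,B)+\epsilon$ on a new task is achieved by each of the following:*

*(i) a learner which receives $\tilde O(qB^4/\epsilon^5)$ examples of the new task;*

*(ii) a learner which receives $O(B^2/\epsilon^2)$ examples of the new task and of each of $\tilde O(B^2/\epsilon^3)$ other independent tasks from $\mathcal E$.*

*The second learner returns a linear score. In real arithmetic, with access to inner products and eigendecompositions, it runs in time polynomial in $q$, $\Lambda$, $B$, $1/\epsilon$ and $1/\delta$.*

Set $\eta=\epsilon/(16B)$ and split the constraints into three samples of size $m$. Both learners begin as follows.

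1. From the first inputs of the first sample compute $\hat C=\frac1m\sum_iQ_{x_i}$. Put $W=(\hat C+\Lambda^{-1}I)^{-1/2}$ and $\tilde x=Wx$.
2. From the second sample compute
$$\hat T=\frac1{2m}\sum_{i:\,r_i=1}\left(Q_{\tilde x_i}+Q_{\tilde x_i'}-Q_{\tilde x_i-\tilde x_i'}\right).$$
Let $P$ be its spectral projection for the eigenvalues at least $\eta^2/2$.
3. From the third sample compute $\hat F(v)=\frac1m\sum_iA\big((\langle v_y,\tilde x_i\rangle)_y\big)$.

Step 2 is a variant of hyperbolic PCA. Suppose that the inputs are centred and that $\Pr\{r=1\mid x\}$ is a constant $\alpha$. Then $2\hat T$ has the same expectation as the operator of [13] for the whitened inputs, with weight $\alpha$ on negative and $\alpha-1$ on positive constraints.

*Proof of Theorem 4.* We use section 5 with $(Jv)(x)=\langle v,\tilde x\rangle$, with $2B$ in place of $B$, and with $\zeta=2B\eta/3$. Note that $\|\tilde x\|^2\le\Lambda$.

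*Whitening.* Let $C=\mathbb EQ_x$. Since $\mathbb E\|\hat C-C\|_{HS}^2\le1/m$, we have $\|\hat C-C\|_\infty\le1/\Lambda$ except with probability $\Lambda^2/m$. Condition on such a first sample. Then $WCW\preceq I$, so $\|J\|_\infty\le1$. For $\Phi(x)=Ux$ in $\mathcal L_\Lambda$ we have $S_\Phi=JW^{-1}U^*$ and

$$\|W^{-1}U^*\|_{HS}^2\le\operatorname{tr}(UCU^*)+2\Lambda^{-1}\|U\|_{HS}^2\le3.$$

So the competing scores have the form $Sw_\mu$ with $\|S\|_{HS}\le1$ and $\|w_\mu\|\le2B$.

*The projection.* The operator $\hat T$ is an average of $m$ independent terms with mean $T$ and Hilbert-Schmidt norm at most $\Lambda$. Hence $\|\hat T-T\|_\infty\le\eta^2/4$ except with probability $16\Lambda^2/(m\eta^4)$. Then $\|(I-P)T(I-P)\|_\infty\le\eta^2$. Also $PTP\succeq(\eta^2/4)P$, which gives $d\le4/\eta^2$.

*Accuracy of $\hat F$.* We use the vector contraction inequality [14]. For an $L$-Lipschitz real function $\phi$ on a Euclidean space, a class of maps $f$ into that space and independent random signs $\tau_i$, $\tau_{il}$,

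$$\mathbb E\sup_f\sum_i\tau_i\phi(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,l}\tau_{il}f_l(x_i).$$

The function $(z_1,\dots,z_N)\mapsto\frac1N\sum_jA(z_j)$ is $N^{-1/2}$-Lipschitz, and $\sum_j\|v_j\|^2\le4B^2N$ on $\mathcal B$. By symmetrization, each of the two one-sided uniform deviations has expectation at most

$$\frac2m\cdot\sqrt{\frac2N}\cdot2B\sqrt N\cdot\sqrt{Nqm\Lambda}\le6B\sqrt{Nq\Lambda/m}.$$

Both deviations are nonnegative, because they vanish at $0\in\mathcal B$. By Markov's inequality, $\hat F$ is $\zeta$-accurate except with probability $18\eta^{-1}\sqrt{Nq\Lambda/m}$.

We need this for two values of $N$, both $\tilde O(B^2/\epsilon^3)$. The stated sample size makes the total failure probability at most $\delta$. Fix constraints for which no failure occurs. Part (i) now follows from Theorem 2 and Lemma 3, as in the proof of Theorem 1.

For (ii), put $n=\lceil4/\eta^2\rceil$ and $b=1+\sqrt{8\ln q/\epsilon}$. Let $N$ be the least positive integer with $(b+1)^2\ln(1+2N)\le\eta^2N$. Place the new task at a uniformly random position among $N$ tasks, so that its expected risk equals the expected average risk. In place of a guess use

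$$z_{jy}=\frac1n\sum_{i=1}^n1\{y_{ji}=y\}\,P\tilde x_{ji}.$$

Call $j$ *bad* if $\|z_j\|>b$. Minimize (5) over $\mathcal V=\{\mathbf v\in\mathcal B:v_j=0\text{ for all bad }j\}$.

Given $\mu_j$, the vector $z_j$ has mean $Pu_{\mu_j}$. Since $\mathbb EQ_{\tilde x}\preceq I$, we have $\mathbb EQ_{z_j-Pu_{\mu_j}}\preceq P/n$. Taking the trace gives $\mathbb E\|z_j-Pu_{\mu_j}\|^2\le d/n\le1$. So $j$ is bad with probability at most $(b-1)^{-2}=\epsilon/(8\ln q)$.

Put $\xi_j=0$ for bad $j$ and $\xi_j=z_j-u_{\mu_j}$ otherwise. These vectors are independent and identically distributed, have norm at most $b+1$, and satisfy

$$\mathbb EQ_{\xi_j}\preceq P/n+(I-P)T(I-P)\preceq2\eta^2I.$$

Lemma 2 gives $\mathbb E\|\boldsymbol\xi\|_\infty\le3\eta$. On $\mathcal V$ we have $\langle\mathbf z-\mathbf u,\mathbf v\rangle_{HS}=\langle\boldsymbol\xi,\mathbf v\rangle_{HS}$.

Apply Lemma 1 with $v_j^*=0$ for bad $j$ and $v_j^*=Sw_{\mu_j}$ otherwise. Risks are nonnegative and $R_\mu(0)=\ln q$. The expected average risk is therefore at most

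$$\mathbb E\,R_\mu(Sw_\mu)+\frac\epsilon8+12B\eta+2B\eta=\mathbb E\,R_\mu(Sw_\mu)+\epsilon.$$

Finally, project all $v_{jy}$ onto the span of $PH$ and the whitened third sample. This leaves (5) unchanged and does not increase the trace norm. The minimization is thus a $\Lambda$-smooth convex problem over a trace-norm ball of polynomial dimension. The Frank-Wolfe method [10] solves it to within $\zeta$ in $O(\Lambda B^2/\epsilon)$ steps. All operators involved are multiples of the identity plus finite rank terms in the span of the data, so inner products suffice. □

## 7 Linear and nonlinear functions of the principal components

We return to the principal components of $K$ in $L_2$. A small network turns them into a nearly optimal representation.

**Theorem 5.** *Let $\mathcal E$ have a common input distribution, and let $e=(e_1,\dots,e_d)$ be its principal components at level $(\epsilon/8B)^2$. Put $L=\lceil16B^2/\epsilon\rceil$ and $N=\lceil(32B/\epsilon)^2\rceil$. There is a representation $\Psi=(g_1,\dots,g_L)$ of the form*

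$$g_t=\langle b_t,e\rangle+\sum_{j=1}^N\left\langle c_{tj},\,\sigma\big(\Theta_{tj}(g_1,\dots,g_{t-1})\big)\right\rangle,\tag{8}$$

*with $b_t\in\mathbb R^d$, $c_{tj}\in\mathbb R^q$ and $\Theta_{tj}\in\mathbb R^{q\times(t-1)}$, and there are heads with $\mathbb E\|w_\mu\|^2\le B^2$, such that*

$$\mathbb E\,R_\mu(S_\Psi w_\mu)\le R^*(B)+\epsilon.$$

The weights of this network may depend on $\mathcal E$, and not only on $\rho$.

*Proof.* We combine the Frank-Wolfe method [10] with Maurey's sampling argument. Let $\eta=\epsilon/(8B)$ and let $P$ project onto the span of $e$.

Work in the Hilbert space of families $V=(V_\mu)$ of scores, with inner product $\mathbb E_\mu\langle V_\mu,V'_\mu\rangle$. The function $\mathcal R(V)=\mathbb E_\mu R_\mu(V_\mu)$ is convex and has the $1$-Lipschitz gradient $\sigma(V)-p$. An *atom* is a family $(a\otimes g)_\mu=(a_{\mu y}g)_y$, where $a_\mu\in\mathbb R^q$, $\mathbb E\|a_\mu\|^2\le1$, $g\in L_2$ and $\|g\|\le1$. Define

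$$|G|=\max_{\text{atoms}}\langle G,a\otimes g\rangle=\|\mathbb EQ_{G_\mu}\|_\infty^{1/2}.$$

For any competitor $V_\mu^*=S_\Phi w_\mu$, the Cauchy-Schwarz inequality gives

$$\langle G,V^*\rangle\le B\left(\mathbb E\|S_\Phi^*G_\mu\|^2\right)^{1/2}\le B|G|.\tag{9}$$

Start with $V^0=0$. Suppose that $\|V^t\|\le B$ and that all components of all $V_\mu^t$ lie in the span of $g_1,\dots,g_t$. Put

$$G=p-\sigma(V^t),\qquad G'=Pp-\sigma(V^t).$$

Then $|G-G'|\le\eta$ and $\|G'_\mu\|\le2$. Take the coefficients $a$ of an atom attaining $|G'|$, and let $f=\mathbb E_\mu\sum_ya_{\mu y}G'_{\mu y}$. Then $\langle G',a\otimes g\rangle=\langle f,g\rangle$ for all $g$, and $\|f\|=|G'|$.

The function being averaged in $f$ has mean square norm at most $4$. So its average $\hat f$ over some $N$ tasks satisfies $\|\hat f-f\|\le2/\sqrt N\le\eta/2$. Put $g_{t+1}=\hat f/\|\hat f\|$, or $g_{t+1}=0$ if $\hat f=0$. This function has the form (8), and

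$$\langle G,a\otimes g_{t+1}\rangle\ge\langle f,g_{t+1}\rangle-\eta\ge|G'|-2\eta\ge|G|-3\eta.$$

By (9) and convexity,

$$\langle G,B\,a\otimes g_{t+1}-V^t\rangle\ge\mathcal R(V^t)-R^*(B)-3B\eta=:\Delta_t.$$

Set $V^{t+1}=(1-\alpha_t)V^t+\alpha_tB\,a\otimes g_{t+1}$ with $\alpha_t=2/(t+2)$. Smoothness gives

$$\Delta_{t+1}\le(1-\alpha_t)\Delta_t+2\alpha_t^2B^2.$$

By induction, $\Delta_t\le8B^2/(t+2)$ for $t\ge1$. Thus $\mathcal R(V^L)\le R^*(B)+\epsilon$.

Finally, $V^L=B\sum_t\beta_t\,a^t\otimes g_t$ with positive weights $\beta_t$ of sum one. Replace $g_t$ by $\sqrt{\beta_t}\,g_t$, which preserves the form (8), and take the heads $w_{\mu y}=B(\sqrt{\beta_t}\,a^t_{\mu y})_t$. □

The nonlinearity cannot be dropped, even if we only ask for small classification error. We write binary labels as $\pm1$ and count a zero score as an error.

**Theorem 6.** *For every $\alpha>0$ there is $\epsilon>0$ with the following property. For arbitrarily small $\gamma$ there is a binary environment with a common input distribution and margin $\gamma$, in which every linear combination $g$ of the principal components at level $\gamma^\alpha$ satisfies $\Pr_\mu\{yg(x)\le0\}\ge\epsilon$ on every task $\mu$.*

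In particular, no level polynomial in $\gamma$ and $\epsilon$ suffices for linear functions of the components.

*Proof.* Fix an integer $k$ with $\alpha(4\sqrt k+2)<k$. For $z\in\{-1,1\}^{2k}$ let $t_1$ and $t_2$ count the negative entries in the two halves of $z$. Let $\mathcal O$ be the set of odd integers within distance $2\sqrt k$ of $k/2$, and put

$$f(z)=2\prod_{j\in\mathcal O}(t_1-j)^2(t_2-j)^2-1,\qquad\phi=\operatorname{sign}f.$$

Then $|f|\ge1$, and $f$ has degree at most $\ell=4|\mathcal O|\le8\sqrt k+4$. We need two properties of $\phi$.

First, for uniform $z$, Chebyshev's inequality gives $\Pr\{t_1\in\mathcal O\}\ge\frac12-\frac1{16}$. So $\Pr\{\phi=1\}\le(9/16)^2<1/2$, and the mean $\bar\phi$ of $\phi$ is negative.

Second, let $\nu$ be uniform on the strings with $t_1$ and $t_2$ both even. Then $\phi=1$ on the support of $\nu$. Every nonconstant multilinear monomial of degree less than $k$ has mean zero under $\nu$.

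We turn $\phi$ into an environment by Sherstov's pattern matrix construction [18]. Let $M$ be large. An input is a uniformly random triple $x=(a,b,X)$ with $a\in\{-1,1\}$, $b\in\{0,1\}$ and $X\in\{-1,1\}^{2k\times M}$. A task chooses uniformly random indices $i_l\le M$ and signs $s_l$ for $l\le2k$. It reads $z_l=s_lX_{l,i_l}$ and assigns the label

$$h_\mu(x)=a\,\big(1-b+b\,\phi(z)\big).$$

*The margin.* We have $h_\mu(x)\cdot a(1-b+bf(z))\ge1$. The second factor is a linear combination of $a(1-b)$ and the functions $ab\chi(X)$, where $\chi$ runs over the multilinear monomials of degree at most $\ell$. Its coefficient vector has norm $(1+\mathbb Ef^2)^{1/2}$. The vector of these features has norm at most $(2kM+1)^{\ell/2}$. So the environment has margin

$$\gamma=(1+\mathbb Ef^2)^{-1/2}(2kM+1)^{-\ell/2}.$$

This tends to zero as $M$ grows. Since $\alpha\ell/2<k$, we have $\gamma^\alpha>M^{-k}$ for all large $M$.

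*The principal components.* Let $\bar h=a(1-b+b\bar\phi)$. For $\mathcal I\subseteq\{1,\dots,2k\}$ and $i\in\{1,\dots,M\}^{\mathcal I}$ let $\chi_{\mathcal I,i}=\prod_{l\in\mathcal I}X_{l,i_l}$. Expand $\phi$ in its Fourier series. Averaging over the signs $s_l$ removes all cross terms, and we obtain

$$2K=Q_1+Q_{\bar h}+\sum_{\mathcal I\ne\emptyset}\hat\phi(\mathcal I)^2M^{-|\mathcal I|}\sum_iQ_{ab\chi_{\mathcal I,i}}.$$

The functions appearing here are orthogonal and have norm at most one. Those with $|\mathcal I|\ge k$ have eigenvalue at most $M^{-k}$. So every admissible $g$ has the form

$$g=c_0+c_1\bar h+ab\,\pi(X),$$

where $\pi$ is a polynomial of mean zero and degree less than $k$.

*The error.* Let $Z$ be a polynomial of degree less than $k$ in uniform signs, with $\mathbb EZ\le0$. Bonami's inequality [16] states that $\mathbb EZ^4\le9^k(\mathbb EZ^2)^2$. With Hölder's inequality this gives $\mathbb E|Z|\ge3^{-k}(\mathbb EZ^2)^{1/2}$. Also

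$$\tfrac12\mathbb E|Z|\le\mathbb E\max(-Z,0)\le\left(\mathbb EZ^2\,\Pr\{Z\le0\}\right)^{1/2}.$$

Hence $\Pr\{Z\le0\}\ge9^{-k}/4$, which also holds if $Z$ vanishes identically.

Put $\epsilon=2^{-2k-4}9^{-k}$, fix a task, and suppose that $g$ has error less than $\epsilon$. Each value of $(a,b,z)$ has probability $2^{-2k-2}$. Given this value, $h_\mu g$ is a polynomial of degree less than $k$ in the remaining entries of $X$. By the preceding bound, its conditional mean must be positive.

Now average these conditional means over $a$. For $b=0$ we get $c_1>0$. For $b=1$ and $z$ in the support of $\nu$ we get

$$c_1\bar\phi+\mathbb E[\pi\mid z]>0.$$

The last term is a polynomial in $z$ of degree less than $k$ without constant term. So its mean under $\nu$ is zero, and $c_1\bar\phi>0$. This contradicts $c_1>0$ and $\bar\phi<0$. □
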